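\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\begin{frontmatter}

\title{Persistence of institutional punishment without second-order sanctions in a spatial $N$-person prisoner's dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paying for a sanctioning institution is a strictly dominated strategy if those who cooperate without paying for it are not fined. Simulations with five-person groups suggest that spatial structure can nevertheless sustain such an institution. We prove this for arbitrarily large groups in a spatial version of the game of Ishikawa and Fontanari, where the institution requires a quorum of contributors. Players live in districts on the square lattice, and a play group of size $N$ consists of a district and its four neighbors. They imitate better-off members of their own district and innovate with an arbitrarily small positive probability, and they never make a switch that lowers their own payoff. In the well-mixed dynamics defectors always take over. On the lattice, suppose that the fine exceeds the two costs borne by a punisher, that the quorum is a small enough fraction of $N$, and that $N$ is large. Then, from a random initial state with any positive frequencies, the institution returns to every district forever, and there is a stationary state in which all three strategies coexist. Every fraction below $1/10$ is small enough if the fine is large. Above $1/10$, whatever the fine, a localized institution stays confined for a time exponential in $N$, with probability tending to one. Our lower bound on the frequency of punishers is not explicit and depends on $N$. In a variant with imitation inside subgroups and rare mutations, it is independent of the size of the subgroups.
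\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Large communities commonly protect their public goods by paying an institution to fine defectors \cite{Ostrom}. The institution is itself a public good, and those who cooperate without paying for it earn more than those who pay. The usual remedy is to fine these second-order free riders as well \cite{Sigmund}. A basic question is whether an institution can last without this remedy.

Ishikawa and Fontanari \cite{IF} formulated a model of institutional punishment suited to large groups. In a group of $N$ players the institution operates only if at least $K_m=\zeta N$ punishers pay for it. Each pays at most $\gamma$, and the cost is shared once the quorum is reached. Defectors are fined $\beta$, and cooperators who do not pay are fined $\alpha\beta$. If $\alpha\beta<\gamma\zeta$, the replicator equations take every interior initial state to universal defection. These authors also doubted that spatial localization would help to establish the institution, since a number of punishers proportional to $N$ must meet in one neighborhood.

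For small groups there is numerical evidence that space does help. Peer punishers can outcompete second-order free riders on a lattice \cite{Helbing}. Closest to our subject, Szolnoki, Szab\'o and Perc \cite{SSP} observed that institutional punishers survive on the square lattice without second-order sanctions, often through cyclic dominance. Their groups have five members and one punisher is a quorum. When fines are instead applied to the whole population, Perc \cite{Perc} found that second-order sanctions are indispensable. Analytical work on such games has relied on weak selection and the pair approximation \cite{WPS}. We know of no proof that space sustains a dominated institution, and of no evidence that it can do so with a quorum proportional to $N$.

We address three questions. Can the institution survive forever in large communities when $\alpha=0$? Does the answer depend on the initial frequencies? How large can the quorum be? We keep the payoffs of \cite{IF} and place the players in districts on the square lattice. Imitation takes place within districts, and we add a probability $\nu>0$ of payoff-improving innovation. For any cost $\gamma$ and any fine $\beta>c+\gamma$, where $c$ is the contribution to the public good, we prove that the institution persists if $\zeta$ is small enough and $N$ is large. This holds for all positive initial frequencies, and a single district of punishers suffices with high probability. The quorum fraction that we can allow tends to $1/10$ as the fine increases. This constant is optimal in the sense that a localized institution with a larger quorum stays confined for an exponentially long time.

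The mechanism is that of a forest fire. An institution fines the defectors of the adjacent districts, and some of them become punishers. These carry it one district further before second-order free riders replace them. Defectors then grow back behind the wave. The comparison of a single wave with percolation is standard for epidemics \cite{CD}, and Durrett and Neuhauser \cite{DN} proved that a planar forest fire with regrowth has a nontrivial stationary distribution. From them we take the idea that a region with few fires regrows and is then ignited by those few. In their model, however, trees regrow independently of their neighbors, a single burning tree is contagious, and the mean-field equations have an endemic equilibrium. All three properties fail here. Our situation resembles that of the spatial prisoner's dilemma of Durrett and Levin \cite{DL}, whose mean-field equations predict extinction and whose persistence was posed as Problem~9 in \cite{Durrett}. We do not treat that model. Dominated strategies are also known to survive some mean-field dynamics in specially constructed games \cite{HS,MV}. In our game the mean-field dynamics eliminates them.

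Section \ref{sec:model} defines the model and Section \ref{sec:mixed} treats the well-mixed population. Section \ref{sec:lattice} states and proves the results for the infinite lattice. Section \ref{sec:finite} deals with finite lattices and with pure imitation under rare mutations. Section \ref{sec:disc} discusses the scope of the results.

\section{The model}\label{sec:model}

Each site $u\in\mathbb{Z}^2$ is a district of $n$ players, with $X_u$ cooperators ($C$), $Y_u$ defectors ($D$) and $Z_u$ punishers ($P$). Distances $|u-v|$ are measured in the $\ell^1$ norm unless stated otherwise. The play group of a player in $u$ is the community $\NN_u=\{v:|v-u|\le1\}$, which has $N=5n$ members. It contains
\begin{equation}
K_u=\sum_{v\in\NN_u}Z_v,\qquad H_u=\sum_{v\in\NN_u}(X_v+Z_v)
\end{equation}
punishers and contributors, respectively. We abbreviate $k=K_m=\zeta N\ge1$ and call $u$ \emph{policed} if $K_u\ge k$. Let $r>1$ be the multiplication factor, and let $\Theta(s)=1$ for $s\ge0$ and $\Theta(s)=0$ otherwise. The payoffs of \cite{IF} for a player in $u$ are
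\begin{eqnarray}
F_C&=&\frac{rc(H_u-1)}{N-1}-c-\alpha\beta\,\Theta(K_u-k),\\
F_D&=&\frac{rcH_u}{N-1}-\beta\,\Theta(K_u-k),\\
F_P&=&\frac{rc(H_u-1)}{N-1}-c-\gamma\min\{1,k/K_u\}.
\end{eqnarray}
Throughout the paper $c,\gamma>0$ and
\begin{equation}\label{regime}
0\le\alpha\beta<\gamma\zeta,\qquad \beta>c+\gamma+\frac{rc}{N-1}.
\end{equation}
The first condition holds for $\alpha=0$. It says that a punisher always gains by becoming a cooperator. Without punishers a cooperator always gains by defecting, so only defection survives the iterated removal of strictly dominated strategies. The second condition holds for large $N$ whenever $\beta>c+\gamma$.

With probability $1-\nu$, a revising player compares her payoff with that of a random member of her district and copies that member with a probability proportional to the gain, as in \cite{IF}. With probability $\nu\in(0,1]$ she innovates, applying the same rule to the payoff $\tilde F_j$ that she would earn by switching to each other strategy $j$. In suitable time units she switches from $i$ to $j$ at rate
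\begin{equation}\label{rate}
(1-\nu)\,\xi_j\,[F_j-F_i]_+ +\nu\,[\tilde F_j-F_i]_+ ,
\end{equation}
where $(\xi_C,\xi_D,\xi_P)=(x,y,z)$ are the frequencies in her district. The second term is the protocol of Smith \cite{Smith}; see \cite{Sandholm} for such mixtures.

By (\ref{regime}), the payoffs are ordered as $F_C>F_P>F_D$ in a policed district and as $F_D>F_C>F_P$ in an unpoliced one. An innovator sees the same ordering, with one exception: when $K_u=k$, a punisher who defects dissolves the institution and escapes the fine. Hence every switch raises the payoff of the player who makes it, and the rates per player have the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item A defector switches only if her district is policed. She then becomes a punisher at rate at least $a$, and her total switching rate is at most $b$.
\item A cooperator never becomes a punisher. She defects only if her district is unpoliced, and then at a rate between $\lambda$ and $h$.
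\item A punisher always becomes a cooperator at a rate between $\lambda$ and $g$. She defects only if $K_u\le k$. Her total switching rate is at most $h$.
\end{enumerate}
The constants are
\begin{equation}
a=\nu(\beta-c-\gamma),\quad b=2(\beta-c),\quad g=\gamma\le b,\quad h=(r+1)c+2\gamma,
\end{equation}
and $\lambda=\min\{a,\nu c,\nu(\gamma\zeta-\alpha\beta)\}>0$. We put $\Lambda=\max\{b,h\}$.

We construct the process from Poisson clocks in the usual way \cite{Liggett}. Each district has one clock of rate $\Lambda n$ for each of the five possible switches. Every ring carries an independent mark, uniform on $[0,\Lambda n]$. The switch is performed if the mark is at most the current total rate of that switch in the district. A ring is \emph{sure} if its mark is at most $\lambda$. A sure ring of a $D\to P$, $P\to C$ or $C\to D$ clock performs its switch whenever (R1)--(R3) allow it.

\section{The well-mixed population}\label{sec:mixed}

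Let $\pi^C,\pi^D,\pi^P$ be the expected payoffs in an infinite population with randomly formed groups, and let $\bar\pi$ be their population average. Using these payoffs in (\ref{rate}) gives
\begin{equation}\label{mf}
\frac{d\xi_j}{dt}=(1-\nu)\xi_j(\pi^j-\bar\pi)+\nu\sum_i\Big(\xi_i[\pi^j-\pi^i]_+-\xi_j[\pi^i-\pi^j]_+\Big).
\end{equation}
Every solution converges to the all-defectors state. Indeed, $\pi^C-\pi^P\ge\gamma\zeta-\alpha\beta$, while $\pi^P-\pi^D$ is an increasing function of $z$ alone and is negative at $z=0$ \cite{IF}. As long as $\pi^P>\pi^D$, the frequency $z$ is bounded away from zero and $dx/dt\ge\lambda z$, so this stage ends in finite time. Once $\pi^P\le\pi^D$, punishing is the worst strategy, $dz/dt\le-\lambda z$, and the inequality is preserved. Thus $z\to0$ and $\pi^D-\pi^C\to c$, which gives $y\to1$.

A single isolated community does no better. No new defectors appear while it is policed, so its supply of punishers is finite. Once it is unpoliced it stays unpoliced. Innovation alone therefore does not save the institution.

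\section{The infinite lattice}\label{sec:lattice}

We say that the institution \emph{persists} if every district is policed at arbitrarily late times.

\begin{theorem}\label{thm:main}
Fix $r,c,\gamma$ and $\nu\in(0,1]$. For every $\beta>c+\gamma$ there are $\zeta^*(\beta)>0$ and $N_0(\beta)$, with
\begin{equation}
\lim_{\beta\to\infty}\zeta^*(\beta)=\frac1{10},
\end{equation}
such that the following statements hold whenever $N\ge N_0$, $\zeta\le\zeta^*$ and $0\le\alpha\beta<\gamma\zeta$.
\begin{enumerate}[label=(\alph*)]
\item From any initial configuration, almost surely either the institution persists or each district eventually consists of defectors forever.
\item Let the initial strategies be independent and identically distributed, with positive frequencies of punishers and defectors. Then the institution persists almost surely. The probability that a given district is policed and the expected frequency of punishers both have lower limit at least $p_*$ as $t\to\infty$, where $p_*>0$ depends on the parameters, including $N$, but not on the initial frequencies.
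\item There is a translation-invariant stationary distribution in which all three strategies have positive frequency.
\item If initially one district consists of punishers and all others consist of defectors, then the probability that the institution persists tends to $1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conv}
Fix $r,c,\gamma,\nu$, any fine $\beta>c+\gamma$, any $\zeta_1>1/10$, and $\alpha$ with $0\le\alpha\beta<\gamma\zeta_1$. Suppose that $\zeta\ge\zeta_1$ and that initially all players outside a fixed rectangle are defectors. Enlarge the rectangle by one line of districts on each side. There is $\epsilon>0$ such that, with probability tending to $1$ as $N\to\infty$, no district outside the enlarged rectangle is policed before time $e^{\epsilon N}$.
\end{theorem}

The proof of Theorem \ref{thm:main} has three parts. First, a district of defectors almost always passes the institution on to its neighbors. Second, we identify the districts that can still start a wave, which we call embers. Third, we show that when the embers in a large box become scarce, one of them starts a wave that replenishes them.

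\subsection{Response of a district of defectors}

Fix $t_0,\varepsilon>0$, and let $\tau_u$ be the first time at which $K_u\ge k+\varepsilon n$. A district $u$ that initially consists of defectors \emph{misfires} if $\tau_u<\infty$ and either $u$ is policed for a total time greater than $1$ before $\tau_u$, or $Z_u(\tau_u+t_0)<k+\varepsilon n$. If $u$ does not misfire, then
\begin{equation}\label{pass}
\tau_v\le\tau_u+t_0\quad\text{for every neighbor $v$ of $u$.}
\end{equation}

\begin{lemma}\label{lem:fire}
For each $\kappa\in(0,1/2)$ there is $\beta_0(\kappa)$ with the following property. Suppose that $\beta>c+\gamma$ and that
\begin{equation*}
\text{(i) }\ \kappa<\frac{a}{e\Lambda}\qquad\text{or}\qquad\text{(ii) }\ \beta\ge\beta_0(\kappa).
\end{equation*}
Then $t_0>0$ and $\varepsilon\in(0,1/2)$ can be chosen so that, for every $\delta>0$, all $n\ge n_0(\delta)$ and all $k\le\kappa n$,
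\begin{equation}\label{product}
\Pr(\text{every district in $U$ misfires})\le\delta^{|U|}.
\end{equation}
This holds for every $\alpha$ satisfying (\ref{regime}), every initial configuration and every finite set $U$ of districts that initially consist of defectors.
\end{lemma}

The proof is in \ref{app}. For each $\beta$ we choose $\kappa(\beta)$ satisfying (i) or (ii), in such a way that $\kappa(\beta)\to1/2$, and we set $\zeta^*=\kappa/5$. Unless stated otherwise, from now on $\delta=1/1600$, and $n\ge n_0(\delta)$, $k\le\kappa n$ and $\alpha$ are fixed so that (\ref{regime}) holds. Constants may depend on all of them.

\subsection{Embers}

A \emph{founding} at $v$ is a passage of $v$ from unpoliced to policed. By (R1)--(R3), it is caused by a $D\to P$ switch in a neighbor of $v$ at a moment when $K_v=k-1$. Moreover, a district that gains a defector is unpoliced immediately afterwards. Define
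\begin{equation}
W_w=Z_w+Y_w\,\Theta(K_w-k),
\end{equation}
the largest number of punishers that $w$ can have before its next founding.

A district $u$ is an \emph{ember} if it is policed, $Y_u\ge1$, and there are a neighbor $v$ and integers $0\le Z'_w\le W_w$, for $w\in\NN_u\cup\NN_v$, such that
\begin{equation}\label{ember}
Z'_u<W_u,\qquad\sum_{w\in\NN_u}Z'_w\ge k,\qquad\sum_{w\in\NN_v}Z'_w=k-1.
\end{equation}
This property depends only on the districts within distance $3$ of $u$. For example, a district $u$ of defectors adjacent to a district $w$ of punishers is an ember: take $v=2u-w$, $Z'_w=k$, $Z'_u=k-1$ and all other values zero. We write $d(v)$ for the distance from $v$ to the nearest initial ember.

Given $T>0$, a \emph{$j$-chain} at $v$ is a sequence of districts $u_1,\dots,u_j$, with $|u_1-v|=1$ and $|u_{i+1}-u_i|\le3$, whose $D\to P$ clocks ring at times $T\ge t_1>\dots>t_j\ge0$. A ball of radius $3$ has $25$ sites, so
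\begin{equation}\label{chain}
\Pr(\text{there is a $j$-chain at $v$})\le\frac{(25\Lambda nT)^j}{j!}.
\end{equation}

\begin{lemma}\label{lem:chain}
Every founding is caused by a $D\to P$ switch in an adjacent ember. If $d(v)\ge3j$ and a founding occurs at $v$ by time $T$, then there is a $j$-chain at $v$.
\end{lemma}

\begin{proof}
For the first claim take $Z'=Z$ just before the founding.

Next consider a switch that causes no founding within distance $2$ of $u$. Inspection of the five switches shows that it does not increase $W_w$ for $|w-u|\le2$. If $u$ is policed and has a defector after the switch, the same was true before it. Thus $u$ can become an ember only at the moment of a founding within distance $2$, which is caused by a ring at an ember within distance $3$.

Trace these rings backwards from the founding at $v$. The $i$th ember met is within distance $3i-2$ of $v$. For $i\le j$ it is therefore not an initial ember, and we obtain a $j$-chain.
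\end{proof}

\begin{lemma}\label{lem:recover}
Suppose that no founding occurs in $\NN_v$ during $[0,T]$. Suppose that each $w\in\NN_v$ has at least $n$ sure $D\to P$ rings in the first third of this interval and at least $n$ sure $P\to C$ rings in the second third, and that $v$ has at least $n$ sure $C\to D$ rings in the last third. Then at time $T$ the district $v$ is unpoliced and consists of defectors.
\end{lemma}

\begin{proof}
Each $w\in\NN_v$ is policed only during an initial interval of time, in which it gains no defectors. If it is still policed at time $T/3$, it has none left. Hence no punisher appears in $\NN_v$ during $[T/3,T]$, and none remains at time $2T/3$. The last $n$ rings then turn all cooperators of $v$ into defectors.
\end{proof}

A \emph{script} on a finite set of districts and a time interval is the event that the only rings there form a prescribed finite sequence of sure rings. It has positive probability. The next lemma shows that any ember can carry the institution to any prescribed distance.

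\begin{lemma}\label{lem:script}
Let $u$ be an ember and let $|u^*-u|=\rho\ge5$. There is a script on the ball of radius $\rho+1$ about $u$, over any prescribed time interval, after which $u^*$ consists of punishers. It depends only on $u^*$ and on the configuration within distance $3$ of $u$. It contains no $D\to P$ or $D\to C$ ring at distance $\rho+1$. For a suitable $u^*$ it leaves at least $\rho-3$ embers within distance $\rho$ of $u$.
\end{lemma}

\begin{proof}
Let $v=u+\mathbf{e}$ and $Z'$ be as in (\ref{ember}). In the initially policed districts of $\NN_u\cup\NN_v$, turn all defectors into punishers, except for one defector in $u$. Then use $P\to C$ rings to obtain $Z_w=Z'_w$ on $\NN_u\cup\NN_v$ and $Z_w=0$ in the rest of the ball.

Now $u$ is policed and $K_v=k-1$. The districts $u+2\mathbf{e}$ and $u+3\mathbf{e}$ are unpoliced, since all punishers in their communities belong to $\NN_v$. The districts at distance $4,\dots,\rho$ from $u$ have no punishers in their communities. Use $n$ rings of the $C\to D$ clock to remove the cooperators from each of these districts and from $v$.

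Choose a self-avoiding path that starts with $v,u+2\mathbf{e},u+3\mathbf{e},u+4\mathbf{e}$ and continues to $u^*$ within the annulus $4\le|w-u|\le\rho$. Turn the last defector of $u$ into a punisher, so that $v$ is policed. Then turn all defectors into punishers in each district of the path in turn. This is possible because a district of punishers polices the next one.

For the last claim take the straight path to $u^*=u+\rho\mathbf{e}$. Along one side of it there are $\rho-3$ districts of defectors, each adjacent to a district of punishers.
\end{proof}

\subsection{Regeneration of embers}

Write $Q_R=[-R,R]^2\cap\mathbb{Z}^2$. The following estimate is the main step. It makes no assumption on how the embers are arranged or on the rest of the configuration.

\begin{proposition}\label{prop}
For all sufficiently large $R$, if $Q_R$ initially contains at least $m=R^{1/4}$ embers, then with probability at least $1-\exp(-R^{1/17})$ there is a time in $[1,R^3]$ at which $Q_{R/2}$ contains at least $2m$ embers.
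\end{proposition}

\begin{proof}
An ember is still an ember at time $1$ if no clock within distance $3$ has rung. This has a probability $q_0>0$, and these events are independent for embers at mutual distance at least $7$. A ball of radius $6$ has $85$ sites. So if $Q_{R/2}$ contains at least $340m/q_0$ embers, the Chernoff bound gives $2m$ embers at time $1$, except with probability $e^{-m/2}$. We may therefore assume that $Q_{R/2}$ initially contains $O(m)$ embers.

\medskip\noindent\emph{Step 1: many embers border on a large region without embers.}
Let $L$ be the largest odd integer not exceeding $R^{1/16}$. Tile the lattice with $L\times L$ squares and consider the array of squares that meet $Q_R$. A square is \emph{free} if it contains no initial ember. The box $Q_{R/2}$ contains of the order of $L^{12}$ disjoint blocks of $L^9\times L^9$ squares, and only $O(L^4)$ embers. We can thus fix a block in $Q_{R/2}$ all of whose squares are free.

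Let $\mathcal F$ be the set of squares of the array that are joined to this block through free squares sharing sides. Both $\mathcal F$ and its complement contain at least $L^2$ squares, the latter because $m\ge L^4$. Call a row or column of the array mixed if it meets both sets. There are at least $L$ mixed rows or at least $L$ mixed columns. Otherwise the unmixed rows and columns, which cross one another, would all lie in the same set, and the other set would have fewer than $L^2$ squares.

Each mixed line contains a square of $\mathcal F$ adjacent to a square that is not free. Taking every tenth mixed line gives $J\ge L/10$ such squares of $\mathcal F$, whose centers $o_1,\dots,o_J$ are at mutual distance at least $10L$. Let $u_i$ be an ember nearest to $o_i$, so that $L/2<|u_i-o_i|<2L$. Let $\Gamma_i$ be a shortest lattice path from $u_i$ to $o_i$. By the choice of $u_i$,
\begin{equation}\label{geodesic}
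d(w)=|w-u_i|\quad\text{for }w\in\Gamma_i .
\end{equation}

\medskip\noindent\emph{Step 2: obstructions.}
Given $T<T'$, call a district $v$ \emph{stale} if one of the conditions on rings in Lemma \ref{lem:recover} fails, or if its $D\to P$ or $D\to C$ clock rings during $(T,T']$. Fix $T\ge1$ so large, and $T'-T\le1$ so small, that this has probability at most $\delta^5$. Staleness depends only on the clocks in $\NN_v$. Districts $v=(v_1,v_2)$ with equal values of $v_1+2v_2$ modulo $5$ have disjoint communities. Hence all districts of a finite set $U$ are stale with probability at most $\delta^{|U|}$.

We apply Lemma \ref{lem:fire} to the process started at time $T'$, so that $\tau_v$ is now the first time $t\ge T'$ at which $K_v\ge k+\varepsilon n$. A district is \emph{bad} if it is stale, or if it consists of defectors at time $T'$ and misfires. Staleness is determined by time $T'$. Summing over the stale subset of $U$ and using the Markov property, we find that all districts of $U$ are bad with probability at most $(2\delta)^{|U|}$.

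For an integer $\rho\ge5$ and a district $w$ with $d(w)>\rho$, put
\begin{equation}
s(w)=\min\left\{\left\lceil\frac{d(w)-\rho}{4}\right\rceil,\bar s\right\},\qquad\bar s=\lfloor L/10\rfloor ,
\end{equation}
and let $j(s)=\lfloor(\rho+2s-4)/3\rfloor$. Note that $d(w)\ge\rho+4s(w)-3$. A $*$-path is a path whose steps have length $1$ in the maximum norm. With $s=s(w)$, we call $w$ \emph{obstructed} if
\begin{enumerate}[label=(O\arabic*)]
\item there is a $j(s)$-chain at some district within distance $2s-1$ of $w$, or
\item a self-avoiding $*$-path of $s$ bad districts starts at $w$.
\end{enumerate}
By (\ref{chain}) we can fix $\rho$, independently of $R$, so that (O1) has probability at most $100^{-s}$ for every $s\ge1$. The probability of (O2) is at most $8^{s-1}(2\delta)^s\le100^{-s}$.

Suppose that $w$ is unobstructed. Every $v$ within distance $2s-1$ of $w$ satisfies
\begin{equation}\label{far}
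d(v)\ge\rho+2s-2\ge3j(s)+2,
\end{equation}
so by Lemma \ref{lem:chain} it has no founding by time $T$. By Lemma \ref{lem:recover}, every district within maximum-norm distance $s-1$ of $w$ that is not bad is then \emph{good}, in the following sense: it is unpoliced at time $T$, consists of defectors at time $T'$, and does not misfire. If $w$ itself is bad, its $*$-connected cluster of bad districts lies within maximum-norm distance $s-2$ of $w$. All $*$-neighbors of that cluster are therefore good.

\medskip\noindent\emph{Step 3: one of the embers succeeds.}
Let $E_i$ be the event that no clock within distance $3$ of $u_i$ rings during $[0,T]$, and that during $(T,T']$ the script of Lemma \ref{lem:script} fills with punishers the district of $\Gamma_i$ at distance $\rho$ from $u_i$. The events $E_i$ are independent, and their probabilities are at least some $q>0$ that does not depend on $R$. Let $G_i$ be the event that $\Gamma_i$ contains an obstructed district $w$ with $d(w)>\rho$ and $s(w)<\bar s$.

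Condition on the set $I$ of indices for which $E_i$ occurs. The event $E_i$, and the chains and stale districts relevant to $G_i$, depend only on clocks within distance $4L$ of $o_i$. These families of clocks remain independent for different $i$.

For $i\in I$, the conditioning does not increase the bounds of Step 2. By (\ref{far}), the chains in (O1) stay at distance at least $4$ from $u_i$. The districts in (O2) are at distance greater than $\rho$ from $u_i$, so the clocks of their communities are unaffected during $[0,T]$. During $(T,T']$ their $D\to P$ and $D\to C$ clocks are either unaffected or silent.

Now choose, for each $i\in I$, a district of $\Gamma_i$ and either the event (O1) or a particular path in (O2). Since (\ref{product}) applies to the union of the chosen paths, the bounds for the different $i$ multiply. By (\ref{geodesic}), each value $s<\bar s$ is taken at most four times on $\Gamma_i$. Summing over the choices gives
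\begin{equation}
\Pr\Big(\bigcap_{i\in I}G_i\ \Big|\ I\Big)\le\Big(\sum_{s\ge1}8\cdot100^{-s}\Big)^{|I|}\le10^{-|I|}.
\end{equation}
Thus, except with probability $(1-0.9q)^J$, there is an $i$ for which $E_i$ occurs and $G_i$ does not. Also, except with probability $2|Q_{2R}|\,100^{-\bar s}$, no $w\in Q_{2R}$ with $s(w)=\bar s$ is obstructed. We assume both statements from now on.

\medskip\noindent\emph{Step 4: the wave sweeps the block.}
Let $w_1$ be the district of $\Gamma_i$ with $d(w_1)=\rho+1$. It is unobstructed and $s(w_1)=1$, so it is good. At time $T'$ it is adjacent to a district of punishers, so $\tau_{w_1}=T'$.

Follow $\Gamma_i$ from $w_1$ to $o_i$. Continue along segments joining the centers of adjacent squares of $\mathcal F$, up to the center of an inner square of the block, that is, one not on its rim. On these segments $d>L/2$ and hence $s=\bar s$. The whole route is therefore unobstructed.

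We bypass the bad clusters by a theorem of Kesten \cite{Kesten} (see \cite[Theorem 4]{Timar}). It states that if $U\subset\mathbb{Z}^2$ is finite and $*$-connected, then the $*$-neighbors of $U$ that lie in the infinite component of $\mathbb{Z}^2\setminus U$ form a set connected by nearest-neighbor steps. Call this set the outer boundary of $U$.

A bad cluster through an unobstructed $w$, together with everything it encloses, lies within maximum-norm distance $s(w)-2$ of $w$. There $d\ge\rho+2s(w)+1$, so the cluster neither contains nor encloses $w_1$. Whenever the route is about to enter such a cluster, it is consequently on the outer boundary. We walk along that boundary to the place where the route next emerges into the infinite component, and we stop if it never does. The result is a path of good districts in $Q_{2R}$ from $w_1$ to a district $w_2$ within maximum-norm distance $2\bar s$ of the end of the route.

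All districts in the inner squares have $s=\bar s$. No bad cluster meeting them encloses $w_2$, since $w_2$ is joined to $w_1$ by a good path. Apply the same construction to a shortest path from $w_2$ to the center of each inner square. After erasing loops, we see that each of the $(L^9-2)^2$ inner squares contains a district $w$ joined to $w_2$ by a good path of at most $3L^{12}$ districts. Using (\ref{pass}) in both directions,
\begin{equation}
\tau_{w_2}\le T'+t_0|Q_{2R}|,\qquad|\tau_w-\tau_{w_2}|\le3t_0L^{12}.
\end{equation}
A good district $w$ is unpoliced at time $T$ and is policed for a total time at most $2$ between $T$ and $\tau_w$. It therefore has a founding in $[\tau_w-2,\tau_w]\cap(T,\infty)$.

\medskip\noindent\emph{Step 5: counting.}
We have found $(L^9-2)^2$ foundings in the inner squares during a subinterval of $(1,R^3]$ of length $O(L^{12})$. By Lemma \ref{lem:chain}, each is caused by a $D\to P$ switch in an ember of $Q_{R/2}$, and one switch causes at most four foundings. For large $R$, some interval $[l,l+1]$ with integer $l$ thus contains more than $L^5$ such switches.

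While $Q_{R/2}$ has fewer than $2m$ embers, such switches occur at rate at most $2m\Lambda n=O(L^4)$. Except with probability $R^3e^{-L^4}$, no interval $[l,l+1]$ with $1\le l\le R^3$ contains more than $L^5$ switches made at those times. So $Q_{R/2}$ has at least $2m$ embers at some time in $[1,R^3]$.

The exceptional probabilities in Steps 3 and 5 are exponentially small in $L$, and their sum is at most $\exp(-R^{1/17})$ for large $R$.
\end{proof}

\subsection{Persistence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R_j=2^j$, $T_j=8^j$ and $\epsilon_j=\exp(-R_j^{1/17})$. Let $S_j$ be the set of configurations with at least $R_j^{1/4}$ embers in $Q_{R_j}$. By Proposition \ref{prop}, for large $j$ a visit to $S_j$ is followed by a visit to $S_{j-1}\cap S_j\cap S_{j+1}$ after a delay in $[1,T_j]$, except with probability $\epsilon_j$. We call this a step at scale $j$, and we concatenate steps by the strong Markov property. Let
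\begin{equation}
\eta_i=40\sum_{j\ge i}T_j\epsilon_j ,
\end{equation}
which tends to $0$. Fix $i_0$ so large that the proposition applies for $j\ge i_0$, that $\eta_{i_0}\le1/2$, and that $R_{i_0}^{1/4}>41$.

Suppose that the process starts in $S_l$ and that $i_0\le i\le l$. We claim that for every $t\ge4T_l$,
\begin{equation}\label{window}
\Pr\big(\text{$S_i$ is visited during }I_i\big)\ge1-\eta_i,\qquad I_i=[t-3T_i,\,t-2T_i].
\end{equation}
Choose $l'\ge l$ with $4T_{l'}\le t<32T_{l'}$. One step at each of the scales $l,\dots,l'-1$ leads to $S_{l'}$ by time $T_{l'}\le t-3T_{l'}$. Since $I_{l'}$ has length $T_{l'}$, at most $32T_{l'}$ steps at scale $l'$ then produce a visit to $S_{l'}$ during $I_{l'}$. From a visit to $S_{j+1}$ during $I_{j+1}$, one step gives a visit to $S_j$ during $[t-24T_j,t-8T_j]$. At most $24T_j$ steps at scale $j$ then give a visit during $I_j$. We descend in this way to scale $i$. Fewer than $40T_j$ steps are made at each scale $j$, which proves (\ref{window}).

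A ball of radius $4$ has $41$ sites. Given a district $u$, every configuration in $S_i$ thus has an ember whose distance from $u$ is between $5$ and $|u|+2R_i$. By Lemma \ref{lem:script}, after any prescribed delay in $[2T_i,3T_i]$ the district $u$ consists of punishers with probability at least some $q(i,u)>0$.

This has two consequences for the process started in $S_l$. First, (\ref{window}) with $i=i_0$ gives
\begin{equation}\label{lower}
\liminf_{t\to\infty}\Pr\big(Z_0(t)=n\big)\ge p_*:=q(i_0,0)/2 .
\end{equation}
Second, (\ref{window}) with $i=l$ shows that $S_l$ is visited at arbitrarily late times with probability at least $1-\eta_l$. On that event the institution persists almost surely, by the conditional Borel--Cantelli lemma.

(a) By Lemma \ref{lem:script}, any configuration with an ember leads to a translate of $S_{i_0}$ with probability bounded below. The probability of persistence is therefore bounded below uniformly over such configurations. By L\'evy's zero--one law, the institution persists almost surely on the event that there are embers at all integer times. If at some integer time there is no ember, then by Lemma \ref{lem:chain} and (\ref{chain}) there is almost surely no later founding. Lemma \ref{lem:recover}, with $T\to\infty$, then shows that each district ends up unpoliced and consisting of defectors.

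(b) In the initial state, districts of defectors adjacent to districts of punishers have positive density. This state is therefore in $S_l$ with probability tending to $1$ as $l\to\infty$. The claims follow from the two consequences above and translation invariance.

(c) The process is Feller, so any limit point of the time averages of its law in (b) is stationary and translation invariant \cite{Liggett}. Punishers have positive frequency under it, by (\ref{lower}). The mean rate of $P\to C$ switches is then positive. By stationarity, so are the mean rates at which players leave $C$ and enter $P$. Hence cooperators and defectors have positive frequency as well.

(d) The neighbors of the initial district have $\tau=0$. Unless a $*$-circuit of misfiring districts surrounds the initial district, one of them starts an infinite self-avoiding path of districts that do not misfire. By Lemma \ref{lem:fire}, such a circuit has probability at most $\sum_{l\ge4}l(8\delta)^l$, where $\delta$ can be made arbitrarily small by taking $n$ large. If there is no circuit, (\ref{pass}) gives foundings at infinitely many districts. By Lemma \ref{lem:chain}, (\ref{chain}) and the Borel--Cantelli lemma, only finitely many districts have a founding in any bounded time interval. So foundings occur at arbitrarily late times. By the proof of (a), there are then embers at all integer times and the institution persists.
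\end{proof}

\subsection{Large quorums}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We show that punishers cannot become a clear majority in a district that starts with defectors only, whatever its neighbors do. Let $x,y,z$ be its frequencies, and put
\begin{equation}\label{phi}
\phi(s)=\nu+(1-\nu)s,\qquad V=\int_x^z\frac{ds}{\phi(s)},\qquad V_0=10\zeta_1-1>0 .
\end{equation}
Initially $V=0$. If the district has at least $k$ punishers, then $z\ge5\zeta_1$ and $V\ge z-x\ge V_0$.

Suppose that $V\ge V_0/2$, so that $z\ge z-x\ge\nu V_0/2$. We bound the drift of $V$ up to errors $O(1/n)$. If the district is policed, a defector becomes a punisher at rate at most $(\beta-c-\gamma\zeta)\phi(z)$ and a cooperator at rate $(\beta-c-\alpha\beta)\phi(x)$. These switches contribute at most $y(\alpha\beta-\gamma\zeta)\le0$, and defections of punishers only decrease $V$. If the district is unpoliced, defections contribute
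\begin{equation}
\phi(y)\left[\frac{cx}{\phi(x)}-\frac{(c+\gamma)z}{\phi(z)}\right]\le0,
\end{equation}
because $s/\phi(s)$ is increasing. In both cases the $P\to C$ switches contribute at most $-\nu(\gamma\zeta_1-\alpha\beta)z$. For large $n$ the drift is thus bounded above by a negative constant.

The jumps of $nV$ are bounded and occur at total rate $O(n)$. For a small constant $\theta>0$, the drift of $e^{\theta nV}$ is therefore nonpositive when $V\ge V_0/2$, and it is $O(ne^{\theta nV_0/2})$ otherwise. By optional stopping, $V$ reaches $V_0$ by time $t$ with probability $O\big((1+nt)e^{-\theta nV_0/2}\big)$.

Apply this to the finitely many districts added to the rectangle. For small $\epsilon$, with probability tending to $1$, none of them has $k$ punishers before time $e^{\epsilon N}$. Until some district outside the enlarged rectangle is policed, there are no punishers outside it. Each outside district has at most one neighbor inside, and that neighbor is one of the added districts. So no outside district can be the first to be policed.
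\end{proof}

\section{Finite populations}\label{sec:finite}

On a finite lattice defectors eventually fixate, but the time this takes exceeds every power of the population size.

\begin{theorem}\label{thm:torus}
Fix parameters as in Theorem \ref{thm:main}, and place the districts on an $\ell\times\ell$ torus with an initial state as in Theorem \ref{thm:main}(b). With probability tending to $1$ as $\ell\to\infty$, punishers are still present at time $\exp(\ell^{1/20})$.
\end{theorem}

\begin{proof}
Take $R=\lfloor\ell/8\rfloor$. The proof of Proposition \ref{prop} involves only districts in $Q_{2R}$, so it applies on the torus. Its hypothesis holds initially with probability tending to $1$. Apply it $\lceil\exp(\ell^{1/20})\rceil$ times in succession. The total probability of failure tends to $0$, and each application advances time by at least $1$. An ember requires punishers, and punishers never reappear once they are extinct.
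\end{proof}

Innovation can also be replaced by blind mutation. Divide each district into $n$ subgroups of $M\ge2$ players, so that $N=5nM$, and let $K_m=kM$. Players only imitate, by the rule of \cite{IF}, and they choose their models within their own subgroup. In addition they mutate to each other strategy at a common small rate. As is customary \cite{FI,Sigmund}, we work in the limit of rare mutations. In this limit each subgroup uses a single strategy, and it switches to another at a rate equal to the fixation probability of one mutant.

\begin{theorem}\label{thm:rare}
There is an absolute constant $n_1$ such that, if $n\ge n_1$, $\zeta\le1/30$ and (\ref{regime}) holds, the conclusions of Theorems \ref{thm:main} and \ref{thm:torus} hold for the rare-mutation process, with subgroups in place of players and with $n\to\infty$ in Theorem \ref{thm:main}(d). The bound $p_*$ depends only on $n$ and $k$. In particular, it depends neither on $M$ nor on the payoff parameters.
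\end{theorem}

\begin{proof}
Since only better-off players are copied, the payoff orderings of Section \ref{sec:model} make every fixation probability $0$ or $1$. Let $K_u$ now count subgroups of punishers.

In a subgroup of defectors, either mutant fixates if $K_u\ge k$. Neither fixates otherwise, because $M\ge2$ and so one mutant cannot complete a quorum. In a subgroup of cooperators, a punisher never fixates, and a defector fixates exactly when $K_u<k$. In a subgroup of punishers, a cooperator always fixates, and a defector fixates exactly when $K_u\le k$.

The process thus depends only on $n$ and $k$, and it satisfies (R1)--(R3) with $a=g=\lambda=1$ and $b=h=2$. Case (i) of Lemma \ref{lem:fire} holds with $\kappa=1/6<1/(2e)$. In that case the proofs of Theorems \ref{thm:main} and \ref{thm:torus} use only (R1)--(R3), the inequality $g\le b$, and the fact that the rates are local and translation invariant.
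\end{proof}

\section{Discussion}\label{sec:disc}

In the model studied here a sanctioning institution can last forever in arbitrarily large communities without ever fining a second-order free rider. Punishers lose to these free riders in every district, but the institution moves on before it collapses. Three features make this possible. Its jurisdiction extends beyond the district in which players learn from one another. Fined defectors can discover both ways of contributing. Finally, when the fine is large the two ways look almost equally attractive, so nearly half of a converted district pays for the institution. One half of one district out of five is the constant $1/10$.

This mechanism differs from the clustering of like strategies usually invoked for spatial games, since no player copies someone who faces a different group. It is also compatible with the remark of Ishikawa and Fontanari \cite{IF} that a quorum is very unlikely to form by chance in a given neighborhood. Theorem \ref{thm:main}(d) shows that the institution needs to be set up in only one district.

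The results have several limitations. The constant $p_*$ produced by the proof is extremely small, because the scripts are improbable, and we have not shown that it stays positive as $n\to\infty$. We therefore prove persistence, and make no claim about the typical level of cooperation. Theorem \ref{thm:conv} proves confinement for an exponentially long time; it does not prove extinction for $\zeta>1/10$. Some innovation or mutation is essential to our argument, since otherwise a strategy lost from a district never returns to it. In particular, the coexistence observed under pure imitation in \cite{SSP} is not covered.

\appendix

\section{}\label{app}

Here we prove Lemma \ref{lem:fire}. We first choose $t_0$. In case (i), let $t_0=1/b$. In case (ii), let $\phi$ be as in (\ref{phi}), and let $\psi$ solve
\begin{equation}\label{psi}
\psi'=(1-2\psi)\phi(\psi),\qquad\psi(0)=0 .
\end{equation}
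Since $\psi$ increases to $1/2$, we can fix $\sigma$ with $\psi(\sigma)>\kappa$. Put $B=\beta-c$ and $t_0=\sigma/B$. In both cases
\begin{equation}\label{eta}
\eta:=ae^{-bt_0}-h\kappa>0,
\end{equation}
provided in case (ii) that $\beta_0$ is large, because there $bt_0=2\sigma$ and $h$ does not depend on $\beta$. Below, $\varepsilon$ is chosen small after $\beta$, and $n$ is chosen large after $\varepsilon$. Implied constants do not depend on $\varepsilon$, $n$, $k$ or $\alpha$.

\medskip\noindent\emph{Independence.}
For a district $u$, count the following four kinds of switches, only when $u$ is policed just before the switch: $D\to P$ in $u$, $D\to C$ in $u$, departures from $P$ in $u$, and departures from $P$ in the four neighbors of $u$. For districts with disjoint communities, no two of these counting processes jump simultaneously.

We use the time-change theorem of Meyer \cite{Meyer} (see also \cite{AH}). If finitely many counting processes have no common jumps and have continuous compensators $A_i$ in a common filtration, then on a possibly enlarged probability space they equal $\Pi_i(A_i(t))$, where the $\Pi_i$ are independent Poisson processes of unit rate.

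Call $u$ regular if its four Poisson processes satisfy
\begin{equation}
|\Pi(s)-s|\le\varepsilon^2n\quad\text{for all }s\le5\Lambda n(1+t_0).
\end{equation}
For large $n$ this fails with probability at most $\delta^5$. Any set $U$ contains at least $|U|/5$ districts with disjoint communities. It is therefore enough to show that a regular district does not misfire. Regularity means that, until $u$ has been policed for a total time $1+t_0$, each of its four counts differs from its integrated rate by at most $\varepsilon^2n$.

\medskip\noindent\emph{Before $\tau_u$.}
Let $\theta$ be the total time for which $u$ has been policed, and let $\theta_0=3\varepsilon/\eta\le1$. While $\theta\le\theta_0$ we have $Y_u\ge n(1-b\theta_0-2\varepsilon^2)=n(1-O(\varepsilon))$.

The quantity $[K_u-k+1]_+$ increases by one at each $D\to P$ switch in $u$, and it decreases only at the departures that we count. Before $\tau_u$ it is less than $\varepsilon n+1$, and these departures have total rate at most $h(\kappa+\varepsilon)n$. So, before $\tau_u$ and while $\theta\le\theta_0$,
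\begin{equation}
\varepsilon n+1>n\theta\,\big(a-h\kappa-O(\varepsilon)\big)-3\varepsilon^2n\ge\frac{n\theta\eta}{2}-3\varepsilon^2n .
\end{equation}
This is false for $\theta=\theta_0$. Hence $u$ is policed for a total time at most $\theta_0\le1$ before $\tau_u$, and $Y_u(\tau_u)\ge n(1-O(\varepsilon))$ if $\tau_u<\infty$.

\medskip\noindent\emph{After $\tau_u$.}
We need the following form of Gronwall's inequality. Suppose that $f(t)=f(0)+I(t)-\int_0^t\omega\,ds+E(t)$, where $I$ is nondecreasing, $I(0)=E(0)=0$, $\omega\le\mu f$ and $|E|\le E_0$. Applying the usual inequality to $f-E$ gives
\begin{equation}\label{gronwall}
f(t)\ge f(0)e^{-\mu t}+\int_0^te^{-\mu(t-s)}\,dI(s)-2E_0 .
\end{equation}

Measure time from $\tau_u$, and stop at $t_0$ or when $K_u\le k$, whichever comes first. Up to that time $u$ is policed, and (\ref{gronwall}) gives $Y_u(t)\ge n(e^{-bt}-O(\varepsilon))$. By (\ref{eta}), it follows that $aY_u\ge h(k+\varepsilon n)$ for small $\varepsilon$. New punishers in the neighboring districts only increase $K_u$, so
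\begin{eqnarray}
K_u(t)&\ge&(k+\varepsilon n)e^{-ht}+a\int_0^te^{-h(t-s)}Y_u(s)\,ds-O(\varepsilon^2n)\nonumber\\
&\ge&k+\varepsilon n-O(\varepsilon^2n)>k .
\end{eqnarray}
Thus $K_u>k$ throughout $[0,t_0]$. In particular, the punishers of $u$ depart at rate at most $g\le b$ during this time.

In case (i), another application of (\ref{gronwall}) gives
\begin{equation}
\frac{Z_u(t_0)}{n}\ge at_0e^{-bt_0}-O(\varepsilon)=\frac{a}{eb}-O(\varepsilon)\ge\kappa+\varepsilon
\end{equation}
for small $\varepsilon$.

In case (ii), a defector in $u$ becomes a punisher or a cooperator at rates that differ from $B\phi(z)$ and $B\phi(x)$, respectively, by at most $\gamma+rc$. A punisher becomes a cooperator at rate at most $\gamma$. In the time variable $s=Bt\in[0,\sigma]$, the frequencies therefore satisfy
\begin{eqnarray}
z(s)&=&\int_0^s(1-x-z)\phi(z)\,ds'+O(1/B)+O(\varepsilon),\\
x(s)&=&\int_0^s(1-x-z)\phi(x)\,ds'+O(1/B)+O(\varepsilon),
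\end{eqnarray}
where the constant in $O(1/B)$ does not depend on $\beta$. Without the error terms the solution is $x=z=\psi$. Gronwall's inequality gives $z(\sigma)=\psi(\sigma)+O(1/B)+O(\varepsilon)$. This is at least $\kappa+\varepsilon$ if $\beta_0$ is large and then $\varepsilon$ is small.

In both cases $u$ has at least $k+\varepsilon n$ punishers a time $t_0$ after $\tau_u$, so it does not misfire. \qed

\end{document}
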